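# Chosen-Ciphertext Security Based on Hard Learning Problems, Without Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Blum, Furst, Kearns and Lipton turned a class of boolean functions that is hard to weakly predict on average into a private-key cryptosystem of about the same parallel complexity. For security against chosen ciphertext attack, they assumed that the class stays hard under membership queries. The known generic ways of avoiding this assumption evaluate the class in a superconstant number of successive rounds.

We show that hardness from random examples suffices, with one round of evaluations. For any $k=\omega(\log n)$, our system encrypts $L$ bits by evaluating $L+O(k)$ functions of the class on a single random input. It resists adaptive chosen ciphertext attack, and its ciphertexts are unforgeable. A variant preserves $\mathrm{AC}^0$. If DNF formulae are hard to weakly predict on average from uniform examples, it encrypts and decrypts in depth three for each fixed key. The method also upgrades any private-key system secure against chosen message attack, using one round of calls.

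Finally, we prove that every relativizing construction with unforgeable ciphertexts must exceed $O(\log n)$ boolean evaluations per encryption, however many rounds it uses.

## 1 Introduction and Motivation

One reason to base cryptography on learning is that very simple functions seem hard to learn. A transformation that adds little depth then gives very simple primitives. Blum, Furst, Kearns and Lipton [5] gave several such transformations. Their Theorem 5 obtains security against chosen message attack from hardness with random examples, and security against chosen ciphertext attack from hardness with membership queries.

The second assumption excludes their leading example. DNF formulae under the uniform distribution *are* weakly learnable with membership queries [4]. We ask whether chosen ciphertext security at this level of parallelism needs the stronger assumption, and show that it does not.

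Call a cryptosystem *authenticated* if it resists adaptive chosen ciphertext attack and its ciphertexts cannot be forged. As in [5], we assume that the hard functions and their inputs can be sampled efficiently, and that the functions can be evaluated efficiently. Let $k=\omega(\log n)$. We prove the following.

- Any class that is hard to weakly predict from random examples gives a message authentication code using $O(k)$ evaluations, and an authenticated cryptosystem for $L$-bit messages using $L+O(k)$. All evaluations are made in parallel, and no state is kept.

- With $O((n+L)k)$ parallel evaluations, the remaining work becomes local. For a fixed key, each ciphertext bit depends on at most five bits among the message, the random input and the function values. This gives the $\mathrm{AC}^0$ and depth-three systems.

- Any private-key system secure against chosen message attack gives an authenticated one with a single round of calls.

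- No relativizing construction of an authenticated system makes only $O(\log n)$ boolean evaluations per encryption. So for short messages the first result is optimal in both evaluations and rounds.

A class that is hard to weakly predict is now called a *weak pseudorandom function*. To our knowledge, every earlier generic route from it to an authentication code or to chosen ciphertext security builds a full pseudorandom function by chaining evaluations [12, 19]. This includes the work of Damgård and Nielsen [8] and of Maurer and Sjödin [18] on this very question. Recently Ding, Jain and Komargodski [9] preserved depth up to a constant factor when the depth is at least logarithmic. Their construction still has a superconstant chain of dependent evaluations, so it does not preserve constant depth.

Shallower constructions have used algebraic structure or interaction. Kiltz et al. [16] obtained authentication codes from parity with noise. Dodis, Kiltz, Pietrzak and Wichs [10] obtained them from *key-homomorphic* weak pseudorandom functions. For arbitrary weak pseudorandom functions, [10] and [17] give interactive authentication protocols. Angluin and Kharitonov [2] neutralize membership queries by signing the examples, which moves the cost into the sampler.

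We do not construct a pseudorandom function, and our constants are far from practical.

### 1.1 The Apparent Need for Membership Queries

In the system of [5], decryption evaluates the secret function on the ciphertext. Alter a class that is hard on uniform examples so that the values of each function at a few fixed inputs spell out its description. The class remains hard, but decryption queries now reveal the key. A tag would stop this attack, but the forger chooses the input at which the tag is checked, and our assumption says nothing about such inputs.

We get around this by masking each tag bit with an independent hard function. The forger's behavior at some positions then cannot depend noticeably on what is hidden at the others. We also keep the role of each position secret, so a forger who answers some positions correctly must answer most similar positions correctly.

In the proof, we use spare positions to hide a function $z$ of the message, and show that a successful forger hands back the value of $z$ at the forged message. We build $z$ one factor at a time, correcting errors after each step. In the end $z$ is 0 on every queried message and 1 on the forged one. The forger's view is then the same as for the zero function, which is a contradiction.

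Several ingredients are borrowed. Independent encryptions were used to simulate separated provers by Aiello et al. [1], and Kalai, Raz and Rothblum [15] made this approach sound through no-signaling strategies. Our induction is in the spirit of theirs. We also use the self-correction of Blum, Luby and Rubinfeld [6] (see [7] for the no-signaling setting), and partitioning arguments in the style of Waters [21] and of Hohenberger and Waters [13].

## 2 Preliminaries

### 2.1 The Learning Model

Let $\mathcal F_n$ be a class of boolean functions on $\{0,1\}^n$. Let $\mathcal P_n$ be a distribution on their representations and $\mathcal D_n$ a distribution on inputs. Uniform polynomial-size circuit sequences $P$ and $D$ generate these distributions, and a third sequence $E$ evaluates a representation on an input. Arithmetic on bits is modulo 2, and logarithms are to base 2.

**Definition 1** *The class $\mathcal F$ is* hard *if it is not weakly predictable on average in the sense of [5]. That is, for $f$ drawn from $\mathcal P_n$, every polynomial time algorithm given random labeled examples predicts $f$ on a fresh input from $\mathcal D_n$ with probability at most $1/2+n^{-\omega(1)}$.*

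A *test* receives pairs $(x_1,b_1),\dots,(x_q,b_q)$, with the $x_j$ drawn independently from $\mathcal D_n$. Either $b_j=f(x_j)$ for a single $f$ drawn from $\mathcal P_n$, or the $b_j$ are independent uniform bits. The test's *advantage* is the absolute difference of its acceptance probabilities in the two cases. The next lemma is essentially in [5], and we recall its proof in the appendix.

**Lemma 1** *If $\mathcal F$ is hard, every polynomial time test has negligible advantage, even with $O(\log n)$ bits of advice.*

### 2.2 Measuring Constructions and Reductions

A *call* is one use of $E$, and returns one bit. An algorithm uses *one round* if none of its calls depends on the result of another. All size parameters are efficiently computable and polynomially bounded in $n$.

Each security proof builds polynomially many tests from a given adversary. Each test runs the adversary at most once, does polynomial additional work, and is specified by $O(\log n)$ bits. We write $\Delta$ for the largest of their advantages. By Lemma 1, $\Delta$ is negligible when $\mathcal F$ is hard and the adversary runs in polynomial time.

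## 3 General Results

### 3.1 An Authentication Code Based on Hardness for Weak Prediction

Messages are strings $a\in\{0,1\}^\mu$. Fix linear spaces $\mathcal G_1,\dots,\mathcal G_s$ of affine functions from $\{0,1\}^\mu$ to $\{0,1\}$, each containing the constant 1. Put
$$r=12k,\qquad \lambda=16r,\qquad N=(s+8)\lambda .$$

A *rule* is a random function $H(x,a)$ of one of the following kinds:
$$\text{kind }0:\quad H(x,a)=f(x),$$
$$\text{kind }t\in\{1,\dots,s\}:\quad H(x,a)=f(x)+g(a)f'(x)+c .$$
Here $f$ and $f'$ are drawn from $\mathcal P_n$, $g$ is uniform in $\mathcal G_t$, and $c$ is a uniform bit, all independently.

To generate a key $K$, draw $8\lambda$ independent rules of kind 0 and $\lambda$ of each other kind. List them in uniformly random order as $H_1,\dots,H_N$. Also draw independent *masks* $e_1,\dots,e_N$ from $\mathcal P_n$. Define
$$T_K(x,a)=\big(e_i(x)+H_i(x,a)\big)_{i=1}^N .$$
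To authenticate $a$, draw $x$ from $\mathcal D_n$ and send $(x,T_K(x,a))$. The receiver recomputes $T_K(x,a)$. Each party makes at most $3N$ calls, in one round.

We first analyze forgers who say in advance how their forgery will differ from their queries.

**Definition 2** *An* announcing forger *is shown independent inputs $x_1,\dots,x_q$ from $\mathcal D_n$. It announces functions $\ell_1,\dots,\ell_J$, each with a space $\mathcal G_t$ containing it. Let $Z=\ell_1\cdots\ell_J$. It then makes at most $q$ adaptive requests. In the $j$th, it chooses $a_j$ with $Z(a_j)=0$ and receives $T_K(x_j,a_j)$. Finally it outputs any triple $(x^*,a^*,\tau^*)$. It wins if $Z(a^*)=1$ and $\tau^*=T_K(x^*,a^*)$.*

**Theorem 2** *An announcing forger wins with probability at most $(3J+5)\eta$, where*
$$\eta=12\cdot2^{-k}+38N\Delta .$$

The proof runs the forger in a number of experiments, which we now describe. Call the inputs $x_j$ together with the announcement the *opening*.

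An *experiment* consists of $N$ *columns*. A column produces one bit at each request, computed efficiently from the opening, the requests so far, and the experiment's private coins. Columns may share coins. Independently of these coins, each column gets its own mask from $\mathcal P_n$, and the columns are assigned to the $N$ positions in a uniformly random order. At request $j$, the forger sees at each position the column's bit plus the value of its mask on $x_j$.

If column $C$ has mask $e$ and position $i$, its *answer* is
$$\widehat C=\tau_i^*+e(x^*).$$
Every event we consider can be decided efficiently from the opening, the requested messages, $x^*$, $a^*$, the private coins, and the answers of certain columns. We say that the event *reads* those columns.

**Lemma 3** *Changing columns that an event does not read changes its probability by at most $2N\Delta$.*

**Proof:** Take the unread columns one at a time, and replace the mask values $e(x_1),\dots,e(x_q)$ by independent uniform bits. A test can use its labels as these values and simulate everything else. It can decide the event because it does not need $e(x^*)$. So the replacements cost at most $N\Delta$ in each of the two experiments. Afterwards the unread positions show independent uniform bits whatever their columns contain, and the two probabilities are equal. □

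A rule $H$ serves as a column by producing $H(x_j,a_j)$. It is *answered correctly* if $\widehat H=H(x^*,a^*)$. Every experiment below contains $\lambda$ independent rules of each kind $0,\dots,s$, called *anchors*, whose coins are used nowhere else. This leaves $7\lambda$ further columns, and those we do not mention produce zeros. Define the event
$$A:\quad Z(a^*)=1\ \text{ and all anchors are answered correctly.}$$
The real game is such an experiment, with $7\lambda$ further rules of kind 0. In it, winning implies $A$.

In the next four lemmas, the parameters $t,\ell,b$ and the function $z:\{0,1\}^\mu\to\{0,1\}$ may be any that are efficiently computable from the opening.

**Lemma 4** *Add to the anchors $\lambda$ independent rules of kind $t$. The probability that $A$ holds and at least $k$ added rules are answered incorrectly is at most $2^{-k}$.*

**Proof:** Condition on the opening, and match the $i$th added rule with the $i$th anchor of kind $t$. Exchanging two matched rules, together with their masks and positions, preserves the distribution of the experiment and leaves the forger's view unchanged.

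Now condition on the number of incorrect answers in each match. In the matches with exactly one, the incorrect member is uniform, independently across matches. The event requires at least $k$ such matches, with the added rule incorrect in all of them. □

A *noise column* produces a fresh uniform bit at each request. For $t\ge1$, a *triple of kind $t$* consists of columns
$$U,\qquad V,\qquad W=U+g(a)V+c .$$
Here $U$ and $V$ are independent noise columns, and the parameters $(g,c)$ are drawn once, uniformly from $\mathcal G_t\times\{0,1\}$. The triple *passes* if $\widehat W=\widehat U+g(a^*)\widehat V+c$.

**Lemma 5** *Add to the anchors $\lambda$ independent triples of kind $t$. The probability that $A$ holds and at least $3k$ triples fail is at most $3\cdot2^{-k}+7N\Delta$.*

**Proof:** In each triple, replace the bits of $U$ and $V$ by $f(x_j)$ and $f'(x_j)$ for fresh $f,f'$ from $\mathcal P_n$, and compute $W$ from the new bits. Deciding whether a triple passes needs its masks and $(g,c)$, but not $f$ or $f'$. So each replacement costs at most $\Delta$, for a total of $2\lambda\Delta\le N\Delta$.

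The first columns of the triples now form a family of $\lambda$ independent rules of kind 0. So do the second columns. The third columns form a family of $\lambda$ independent rules of kind $t$. A triple whose three rules are answered correctly passes. Thus $3k$ failures force $k$ incorrect answers in one family.

For each family, erase the other two by Lemma 3 and apply Lemma 4. The total is at most $N\Delta+3(2N\Delta+2^{-k})$. □

A *pair for $z$* consists of columns $V$ and $V'=V+z(a)$, where $V$ is a noise column. Its *value* is $\widehat V+\widehat{V'}$. A *bundle for $z$* consists of $\lambda$ such pairs. Different pairs, including those in different bundles, use independent noise.

**Lemma 6** *Let $\ell\in\mathcal G_t$ and $b\in\{0,1\}$. Add to the anchors a bundle for $z$, with values $v_i$, and a bundle for $\ell z+b$, with values $v_i'$. The probability that $A$ holds and $v_i'\ne\ell(a^*)v_i+b$ for at least $r$ indices $i$ is at most $\eta$.*

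**Proof:** Let $(V,V')$ and $(U_0,U_4)$ be the $i$th pairs of the two bundles. Draw $(g,c)$ uniformly from $\mathcal G_t\times\{0,1\}$, independently for each $i$. Add three columns, defined by the first three equations below:
$$\begin{aligned}
U_1&=U_0+gV+c,\\
U_2&=U_1+(g+\ell)V+(c+b),\\
U_3&=U_2+gV'+c,\\
U_4&=U_3+(g+\ell)V'+c .
\end{aligned}$$
The fourth equation also holds, because $U_4=U_0+\ell z+b$ and $V+V'=z$. We are now using $7\lambda$ columns besides the anchors. The event does not read the new ones, so adding them costs $2N\Delta$.

Fix one of the four equations. Its parameters are uniform in $\mathcal G_t\times\{0,1\}$, independently for each $i$. At each request, the two columns on its right side produce independent uniform bits, conditioned on the parameters and the entire past. Indeed, these two bits are a bijective image of the fresh bits of $(U_0,V)$.

So if we erase all added columns outside this equation, we obtain exactly the experiment of Lemma 5. By Lemmas 3 and 5, the probability that $A$ holds and the answers violate this equation for at least $3k$ indices is at most $3\cdot2^{-k}+9N\Delta$.

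If the answers satisfy all four equations at index $i$, adding the equations gives $v_i'=\ell(a^*)v_i+b$. Hence $r=12k$ violations of this identity force $3k$ violations of one equation. The total is at most $2N\Delta+4(3\cdot2^{-k}+9N\Delta)=\eta$. □

Each use of Lemma 6 may introduce nearly $r$ errors. We next show that these errors do not accumulate. A pair for $z$ is *wrong* if its value differs from $z(a^*)$. In the experiment with the anchors and one bundle for $z$, let
$$p(z)=\Pr[A\text{ holds and at least }4r\text{ pairs are wrong}].$$

**Lemma 7** *We have $p(0),p(1)\le2\eta$. For every $\ell\in\mathcal G_t$, we have $p(\ell z)\le p(z)+3\eta$.*

**Proof:** For the first claim, apply Lemma 6 with $z=\ell=0$ and erase the first bundle. This gives $p(b)\le\eta+2N\Delta\le 2\eta$.

For the second, begin with a bundle for $z$ and a bundle for $\ell z$. Suppose the first has fewer than $4r$ wrong pairs, and fewer than $r$ indices violate $v_i'=\ell(a^*)v_i$. Then the second has fewer than $5r$ wrong pairs. By Lemmas 3 and 6, the probability that $A$ holds and the second has at least $5r$ wrong pairs is therefore at most $p(z)+2N\Delta+\eta$.

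Now replace the bundle for $z$ by another bundle for $\ell z$. Let $B$ and $B'$ be the sets of indices of wrong pairs in the retained bundle and the new bundle. Lemma 3 gives
$$\Pr[A,\ |B|\ge5r]\le p(z)+4N\Delta+\eta. \tag{1}$$
The two values at index $i$ differ exactly when $i$ lies in the symmetric difference $B\oplus B'$. So Lemma 6, with multiplier 1 and $b=0$, gives
$$\Pr[A,\ |B\oplus B'|\ge r]\le\eta. \tag{2}$$

Permuting the pairs of the new bundle, together with their masks and positions, preserves the distribution and the forger's view. Hence, given $B$ and $|B'|$, the set $B'$ is uniform among sets of its size. If $4r\le|B|<5r$ and $|B\oplus B'|<r$, then $3r<|B'|<6r$. Since $\lambda=16r$,
$$\Pr[\,4r\le|B|<5r,\ |B\oplus B'|<r\,]\le
\frac{\sum_{i\le r}\binom{16r}{i}}{\binom{16r}{3r}}
\le\frac{44^r}{(16/3)^{3r}}\le2^{-r}. \tag{3}$$

The events in (1), (2) and (3) cover the event that $A$ holds and $|B|\ge4r$. Erasing the new bundle, we conclude that
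$$p(\ell z)\le p(z)+2\eta+6N\Delta+2^{-r}\le p(z)+3\eta. \qquad\square$$

**Proof of Theorem 2:** Start from the constant 1 and multiply by $\ell_1,\dots,\ell_J$ in turn. Lemma 7 gives $p(Z)\le(3J+2)\eta$.

Every request satisfies $Z(a_j)=0$. So the experiment with a bundle for $Z$ is identical to the experiment with a bundle for 0. When $A$ holds we have $Z(a^*)=1$, and each pair is wrong for exactly one of these two functions. One of them then has at least $8r$ wrong pairs. In this experiment, therefore,
$$\Pr[A]\le p(0)+p(Z)\le(3J+4)\eta .$$
The event $A$ reads only anchors, so its probability in the real game is larger by at most $2N\Delta\le\eta$. □

We can now dispense with the announcement.

**Corollary 8** *Let $s=1$ and let $\mathcal G_1$ contain all affine functions, so that $N=O(k)$. Suppose an adversary obtains tags on at most $q$ adaptively chosen messages, even seeing the inputs $x_j$ beforehand. It produces a valid tag on a new message with probability*
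$$O\big(q\log(2q)\,(2^{-k}+k\Delta)\big).$$

**Proof:** Choose $J$ with $2q\le2^J<4q$. Announce $J$ independent uniform affine functions, without showing them to the adversary. Run the adversary, and stop with an arbitrary output if it requests a message with $Z(a_j)=1$.

Fix a successful run of the unrestricted adversary. Such a run is independent of $Z$. A uniform affine function takes independent uniform values at any two distinct points. So $Z(a^*)=1$ and all $Z(a_j)=0$ with probability at least
$$2^{-J}(1-q2^{-J})\ge\frac1{8q}.$$
By Theorem 2, the adversary succeeds with probability at most $8q(3J+5)\eta$. □

### 3.2 An Authenticated Cryptosystem Based on Hardness for Weak Prediction

**Definition 3** *Give an adversary oracles for encryption and decryption, where decryption may reject. It* forges *if the decryption oracle accepts a string not previously produced by encryption. A system is* authenticated *if every polynomial time adversary:*

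1. *forges with negligible probability; and*
2. *has negligible advantage in guessing which of two chosen messages a challenge ciphertext encrypts, even if it may go on to decrypt any string except the challenge.*

This implies the chosen message and ciphertext security of [5], where all queries precede the challenge.

We encrypt and then authenticate, as in [3]. The key consists of independent functions $h_1,\dots,h_L$ from $\mathcal P_n$, and a key $K$ for messages of length $\mu=n+L$. To encrypt $m\in\{0,1\}^L$, draw $x$ from $\mathcal D_n$ and output
$$\big(x,\ y,\ T_K(x,(x,y))\big),\qquad\text{where } y=m+(h_1(x),\dots,h_L(x)).$$
To decrypt, recompute the tag and reject if it differs. Otherwise remove the pad from $y$. In both algorithms every call evaluates a function in the key at $x$, so one round suffices.

**Theorem 9** *Let $\mathcal F$ be hard and $k=\omega(\log n)$. With the code of Corollary 8, this system is authenticated. Encryption and decryption each make $L+O(k)$ calls in one round, and ciphertexts have $n+L+O(k)$ bits.*

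**Proof:** Let the adversary make at most $q$ queries, counting the challenge. The tag is determined by $(x,y)$, so a forged ciphertext has a new pair $(x,y)$.

To attack the code, choose the $h_i$ ourselves and guess which query is the first forgery. Answer the $j$th encryption query by computing $y_j$ from $x_j$ and requesting a tag on $(x_j,y_j)$. Answer earlier decryption queries from the table of issued ciphertexts, rejecting all other strings. Output the guessed query. This loses a factor of at most $q$, so by Corollary 8 the adversary forges with negligible probability.

For secrecy, answer all decryption queries from the table. This changes the game only if the adversary forges. Then replace the values $h_i(x_j)$ by uniform bits, at a cost of $L\Delta$. The adversary's view is now independent of which challenge message was chosen. □

### 3.3 Improved Depth via Single-Variable Rules

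The affine functions above require long parities. We remove these at the price of a longer tag. Write $a[t]$ for the $t$th bit of $a$, and take
$$s=n+L,\qquad \mathcal G_t=\{0,\ 1,\ a[t],\ 1+a[t]\}.$$

**Theorem 10** *Let $\mathcal F$ be hard and $k=\omega(\log n)$. With these spaces, the system of Section 3.2 is authenticated and makes $O((n+L)k)$ calls in one round. For each fixed key:*

1. *every ciphertext bit depends on at most five bits among $m$, $x$ and the results of the calls;*
2. *validity is a conjunction of checks, each depending on at most five bits among the ciphertext and the results of the calls.*

**Proof:** A tag bit depends on at most three calls and one bit of $(x,y)$. A bit of $y$ depends on one call and one bit of $m$. This proves the two structural claims. Secrecy follows from unforgeability as in Theorem 9, so it remains to bound the probability of forgery.

The inputs $x_1,\dots,x_q$ are distinct except with probability $2\Delta$. To see this, consider the test that looks for equal inputs with different labels. It never accepts true labels, and given a repetition it accepts random labels with probability at least $1/2$.

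Given the $x_j$, list the following conjunctions of literals in $a=(x,y)$:

- for $j\le q$ and $t\le n$, "$x$ first differs from $x_j$ at bit $t$";
- for $j\le q$, $t\le L$ and $b\in\{0,1\}$, "$x=x_j$ and $y[t]=b$".

There are $q(n+2L)$ of them. After padding with the constant 1, each is a product of $J=n+1$ functions from the spaces $\mathcal G_t$.

Suppose the $x_j$ are distinct and $(x^*,y^*)$ is new. We claim that some listed conjunction is true on it and false on every issued pair. If $x^*$ is none of the $x_j$, take the first form, with an $x_j$ sharing the longest prefix with $x^*$. If $x^*=x_j$, take the second form with $b=y^*[t]$. Here $t$ is a position where $y^*$ and $y_j$ differ, or any position if the $j$th ciphertext has not been issued.

Announce a random conjunction from the list and simulate as in Theorem 9, stopping if a request satisfies it. By Theorem 2, the adversary forges with probability at most
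$$2\Delta+q^2(n+2L)(3n+8)\eta,$$
which is negligible. □

**Corollary 11** *Let $\mathcal F$ be hard. There is an authenticated cryptosystem with the following properties.*

1. *If $E$ and $D$ are in $\mathrm{AC}^0$, then so are encryption and decryption.*
2. *If $\mathcal D$ is uniform and $\mathcal F$ consists of polynomial-size DNF formulae, then for each fixed key encryption and decryption have polynomial-size circuits of depth three.*
3. *If $\mathcal D$ is uniform and $\mathcal F$ consists of polynomial-size decision trees, then for each fixed key every ciphertext bit is a polynomial-size decision tree in $(m,x)$, and validity is a polynomial-size CNF formula.*

**Proof:** Use Theorem 10. For the first claim, store the kind of each rule in unary, so that the bit $a[t]$ can be selected in constant depth.

For the second, a function of five DNF formulae is an AND of constantly many ORs, each of at most five DNF or CNF formulae. By distributivity, each such OR is a polynomial-size AND of DNF formulae. The further conjunctions in decryption merge into the top gate.

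For the third, a function of five polynomial-size decision trees is a polynomial-size decision tree, and hence also a polynomial-size CNF formula. □

### 3.4 An Authenticated Cryptosystem Based on Chosen Message Security

The argument extends to arbitrary encryption. It therefore also covers systems with noisy ciphertexts, such as those based on learning with classification noise.

**Theorem 12** *Suppose a private-key system for single bits is secure against chosen message attack and has deterministic decryption with negligible error. For $k=\omega(\log n)$, there is an authenticated system for $L$-bit messages in which encryption makes $L+O(k)$ calls to the given encryption algorithm, and decryption makes $L+O(k)$ calls to the given decryption algorithm. Each uses one round and makes no other calls.*

**Proof:** We may assume that ciphertexts have a fixed length and that decryption always outputs a bit. Let $\Delta$ now measure advantage in distinguishing encryptions of chosen bits from encryptions of zeros. It is negligible by the usual hybrid argument.

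We first build a code. Take $4\lambda$ independent triples, with $g$ uniform among all affine functions. Put their $N=12\lambda$ columns in secret random order, and give each its own encryption key. A tag consists of encryptions of the bits produced by the columns. The answer of a column is the decryption at its position, and a tag is valid if all triples pass.

Repeat the proof of Theorem 2, with no inputs $x_j$ and with $\lambda$ of the triples as anchors. The event $A$ now says that $Z(a^*)=1$ and the anchors pass. Lemma 3 holds because unread columns can be replaced by encryptions of zeros. Lemma 5 holds, with bound $2^{-3k}$, by applying the exchange argument of Lemma 4 to whole triples. The remaining steps, including Corollary 8, use only Lemmas 3 and 5 and the random order. So tags on new messages cannot be forged.

To encrypt $m$, draw $\kappa_0,\kappa_1$ uniformly from $GF(2^k)$. Let $y$ be the bitwise encryption of $(m,\kappa_0,\kappa_1)$ under one further key, and let $\tau$ be a tag on $y$. Output $(y,\tau,\sigma)$, where
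$$\sigma=\kappa_0+\sum_{i=1}^{|\tau|}\tau[i]\,\kappa_1^i .$$
To use only one round, encrypt both 0 and 1 at each tag position in advance, and select afterwards. The receiver decrypts everything in parallel and checks $\tau$ and $\sigma$.

Ignore the negligible probability of a decryption error on an issued ciphertext. Guess the first forgery $(y^*,\tau^*,\sigma^*)$, answering earlier decryption queries from the table. If $y^*$ is new, we have forged a tag.

Otherwise, guess $j$ with $y^*=y_j$. Then $\tau^*\ne\tau_j$, since equality would force $\sigma^*=\sigma_j$. Also $\sigma^*$ must be correct for the $j$th pair $(\kappa_0,\kappa_1)$. A simulator that chose this pair can check these two conditions without the further key. So we may replace all plaintexts under that key by zeros, at a cost of $\Delta$. The $j$th element $\kappa_1$ is now independent of the adversary's view, and it must be a root of a nonzero polynomial of degree at most $|\tau|$ determined by that view. This has probability at most $|\tau|2^{-k}$.

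Secrecy follows by answering decryption queries from the table and making the same replacement by zeros. □

In Theorem 12, decryption never calls the given encryption algorithm. For *public-key* systems, Gertner, Malkin and Myers [11] ruled out black-box transformations from chosen message to chosen ciphertext security with this property.

## 4 A Lower Bound on the Number of Calls

Theorem 9 makes the term $2^{-k}$ in the forging probability cost $O(k)$ calls. We show that this rate is optimal up to a constant factor. The forger uses Bayesian extrapolation, following Impagliazzo and Levin [14] and Naor and Rothblum [20].

Let $\mathcal O$ be any oracle with one-bit answers. All algorithms may also use a PSPACE oracle, and we count only calls to $\mathcal O$.

**Theorem 13** *Consider a stateless polynomial time cryptosystem whose encryption makes at most $Q$ calls, in any number of rounds. Suppose that decryption errs with negligible probability, and that two encryptions of a fixed message coincide with negligible probability. Then a polynomial time adversary with a PSPACE oracle, making no calls to $\mathcal O$, forges with probability at least $2^{-Q-4}$ for all large $n$.*

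**Proof:** Let keys have $S$ bits, and let $\Pi_w$ be the distribution of encryptions of the fixed message under key $w$. Let $R_w$ be the distribution obtained by answering each call with a fresh random bit, cutting off runs that exceed the bounds on time or calls. All the answers are right with probability at least $2^{-Q}$, so $R_w\ge2^{-Q}\Pi_w$ pointwise. Define
$$M(c_1,\dots,c_S)=2^{-S}\sum_{u\in\{0,1\}^S}\ \prod_{j=1}^S R_u(c_j).$$
For the true key $w$ we have $M\ge2^{-S(Q+1)}\Pi_w^S$ pointwise. Hence the relative entropy satisfies
$$\mathrm{KL}(\Pi_w^S\,\|\,M)\le S(Q+1).$$

The adversary picks $j$ uniformly from $\{1,\dots,S\}$ and requests $j-1$ encryptions $c_1,\dots,c_{j-1}$. It outputs a sample $c_j$ from $M(\cdot\mid c_1,\dots,c_{j-1})$.

Compare the distribution of $(w,j,c_1,\dots,c_j)$ when $c_j$ is an honest encryption with its distribution when the adversary produces $c_j$. By the chain rule, the relative entropy of the first with respect to the second is at most $Q+1$.

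Let $\alpha$ and $\beta$ be the respective probabilities that $c_j$ is accepted and new. By hypothesis $\alpha=1-n^{-\omega(1)}$. Applying the data processing inequality to this event gives
$$\alpha\log(1/\beta)-1\le Q+1 .$$
Since $Q$ is polynomially bounded, $\beta\ge2^{-Q-3}$ for large $n$. The conditional probabilities of $M$ are computable in polynomial space. So the adversary can sample with statistical error at most $2^{-Q-4}$, and the bound follows. □

**Corollary 14** *There is an oracle $\mathcal O$ such that, relative to $\mathcal O$ and PSPACE, the class $f_u(x)=\mathcal O(u,x)$ is hard, but no stateless authenticated cryptosystem makes only $O(\log n)$ calls per encryption.*

**Proof:** Take $\mathcal O$ from Lemma 15 in the appendix. In an authenticated system, two encryptions of a fixed message coincide with negligible probability. Otherwise, comparing the challenge with an earlier encryption would violate secrecy. If $Q=O(\log n)$, Theorem 13 then gives a forgery with inverse polynomial probability. □

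Thus, for relativizing constructions of authenticated systems for one-bit messages, every $\omega(\log n)$ bound on the number of calls can be met in one round, and no $O(\log n)$ bound can be met at all. The lower bound uses unforgeability. We do not claim it for chosen ciphertext secrecy alone.

## 5 Technical Appendix

We include proofs of the two standard facts used above.

**Proof of Lemma 1:** We use Yao's argument [22]. Suppose a test accepts true labels with probability greater by $\alpha$ than random labels. To predict $f(\tilde x)$, choose $j$ uniformly from $\{1,\dots,q\}$. Give the test $j-1$ labeled examples, then $(\tilde x,b)$ for a random bit $b$, and then $q-j$ fresh inputs with random labels. Predict $b$ if the test accepts, and $1+b$ otherwise. The differences between consecutive hybrids telescope, so the prediction is correct with probability $1/2+\alpha/q$.

Both input distributions of the test can be sampled using $P$, $D$ and $E$. So whenever some advice gives a fixed inverse polynomial advantage, the predictor can estimate the advantage of every advice string. Except with exponentially small probability, it finds advice and a sign achieving at least half as much. A non-negligible advantage would therefore contradict hardness. □

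**Lemma 15** *With probability 1 over a random oracle $\mathcal O$, the class $f_u(x)=\mathcal O(u,x)$, with $u$ and $x$ uniform in $\{0,1\}^n$, is hard relative to $\mathcal O$ and PSPACE.*

**Proof:** Fix a polynomial time predictor. Score a run $+1$ if the prediction is correct and $-1$ otherwise, and let $\alpha_n(\mathcal O)$ be the expected score. Then $\alpha_n(\mathcal O)^2$ is the expected product of the scores of two independent runs with the same oracle.

Consider the bit $\mathcal O(u,\tilde x)$ that the first run must predict. That run's sample contains $\tilde x$ with probability at most $\mathrm{poly}(n)2^{-n}$. Its view is independent of $u$ until it makes a query beginning with $u$. The second run is independent of $(u,\tilde x)$. So, except with probability $\mathrm{poly}(n)2^{-n}$, this bit is used only to score the first run. In that case, flipping it negates the product.

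It follows that $\mathbb E[\alpha_n(\mathcal O)^2]\le\mathrm{poly}(n)2^{-n}$. By Markov's inequality and the Borel–Cantelli lemma, almost surely $|\alpha_n(\mathcal O)|\le2^{-n/4}$ for all large $n$. There are only countably many predictors, so this holds for all of them at once. □
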